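\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\act}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\res}{\mathbf{r}}
\newcommand{\kr}{\boldsymbol{k}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Short Proofs for Modified Spectrum Kernels\\ and the Preconditioning of Wide Neural Networks}
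\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral bias of a wide neural network can be changed by changing the eigenvalues of its kernel. Geifman, Barzilai, Basri and Galun justify this with two theorems. The first says that applying a Lipschitz function to a kernel matrix consistently approximates the matrix of a Modified Spectrum Kernel (MSK). The second says that preconditioned gradient descent (PGD) on a wide network follows linear dynamics. We give short proofs of both. The first theorem follows from a deterministic inequality and the law of large numbers, with no truncation and no convergence theory for eigenvalues or eigenspaces. The second follows from a single induction and a Jacobian estimate that we prove in full. The proofs also remove the assumption of bounded eigenfunctions, give a rate of $n^{-1/2}$ for MSKs, and allow larger learning rates for PGD.
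\end{abstract}

\section{Introduction}

Gradient descent on a wide neural network is governed by the Neural Tangent Kernel (NTK) \citep{jacot2018,lee2019}, and directions with small eigenvalues are learned slowly. \citet{geifman2024} proposed to replace each eigenvalue $\lambda$ by a chosen value $g(\lambda)$ through a preconditioner. Their method rests on two results. Their Theorem 3.2 identifies the kernel that the modified matrix approximates, and their Theorem 4.1 shows that the modified matrix drives the training.

Both proofs import a substantial tool. The proof of the first truncates the Mercer series, invokes the convergence of empirical spectral projections \citep{braun2005} and of empirical eigenvalues \citep{rosasco2010}, and then removes the truncation. The proof of the second quotes the local Lipschitz property of the Jacobian from \citet{lee2019}, establishes a three-part convergence lemma, and then goes over the trajectory again to sum the errors. We therefore ask:
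\begin{center}
\emph{Can the two theorems be proved directly, without these tools?}
\end{center}

We show that they can. In feature space, the error of the MSK approximation has an exact expression, which a scalar inequality compares with the error of an empirical covariance. For PGD, closeness to the linear dynamics already implies that the residual decays, so it can serve as its own induction hypothesis.

Our contributions are the following:
\begin{enumerate}
\item We prove the MSK theorem through one inequality that holds for every sample. It needs no bound on the eigenfunctions and gives a convergence rate (Section \ref{sec:msk}).
\item We prove the PGD theorem, at any depth and uniformly in time, with no preliminary convergence lemma. The preconditioner need not commute with the NTK (Section \ref{sec:pgd}).
\item We prove the Jacobian estimate that this requires by telescoping a matrix product, so that no result on the stability of the NTK is quoted (Section \ref{sec:jac}).
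\end{enumerate}

\section{Preliminaries and Background}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{\cdot}_F$ for the Frobenius (Hilbert--Schmidt) norm. Let $\mu$ be a probability measure on $\mathcal X$. We consider kernels with a pointwise Mercer expansion
\[
\kr(\x,\x')=\sum_j\lambda_j\Phi_j(\x)\Phi_j(\x'),\qquad \lambda_j>0,\qquad \sum_j\lambda_j<\infty,
\]
where the $\Phi_j$ are orthonormal in $L^2_\mu(\mathcal X)$. The feature map is $\psi(\x)=(\sqrt{\lambda_j}\,\Phi_j(\x))_j\in\ell^2$. For points $\x_1,\ldots,\x_n$, the kernel matrix has entries $\frac1n\kr(\x_i,\x_{i'})$. The empirical and population covariances are the operators on $\ell^2$ given by
\begin{equation}\label{eq:cov}
C=\frac1n\sum_{i=1}^n\psi(\x_i)\psi(\x_i)^*,\qquad
\Lambda=\E_{\x\sim\mu}\,\psi(\x)\psi(\x)^*=\diag(\lambda_j).
\end{equation}

We quote two textbook facts.
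\begin{itemize}
\item[(F1)] If $Y_1,Y_2,\ldots$ are i.i.d.\ in a separable Hilbert space and $\E\norm{Y_1}<\infty$, then $\frac1n\sum_{i\le n}Y_i\to\E Y_1$ in norm almost surely \citep{mourier1953}.
\item[(F2)] An $m'\times m$ matrix with independent standard Gaussian entries has operator norm at most $\sqrt{m'}+\sqrt m+s$ with probability at least $1-2e^{-s^2/2}$, for every $s\ge0$ \citep[Corollary 5.35]{vershynin2012}.
\end{itemize}

\section{Approximating Modified Spectrum Kernels}\label{sec:msk}

This section concerns general kernels. Neural networks enter in Section \ref{sec:nn}.

\begin{definition}[Modified Spectrum Kernel, \citealp{geifman2024}]\label{def:msk}
Let $g$ be non-negative and $L_g$-Lipschitz, with $g(0)=0$. The MSK of $\kr$ is $\kr_g(\x,\x')=\sum_jg(\lambda_j)\Phi_j(\x)\Phi_j(\x')$.
\end{definition}

The condition $g(0)=0$ is implicit in the original definition. There, both kernels are Mercer kernels given by infinite series, so $\lambda_j\to0$ and $g(\lambda_j)\to0$. Stating the condition lets us include kernels of finite rank as well.

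\begin{theorem}\label{thm:msk}
Let $K$ and $K_g$ be the kernel matrices of $\kr$ and $\kr_g$ on $\x_1,\ldots,\x_n$. Let $\tilde K_g=g(K)$ be obtained by applying $g$ to the eigenvalues of $K$. Then
\begin{equation}\label{eq:main}
\norm{\tilde K_g-K_g}_F\le 2L_g\norm{C-\Lambda}_F.
\end{equation}
If the points are drawn independently from $\mu$, then $\norm{\tilde K_g-K_g}_F\to0$ almost surely as $n\to\infty$, and
\[
\E\norm{\tilde K_g-K_g}_F^2\le\frac{4L_g^2}{n}\,\E\big[\kr(\x,\x)^2\big].
\]
\end{theorem}

The almost sure convergence is Theorem 3.2 of \citet{geifman2024}, here without their assumption that $\abs{\Phi_j}\le M$ for all $j$.

We outline the argument, which is written out in Appendix \ref{app:msk}. Factor $K=AA^*$ and $C=A^*A$, and write $g(s)=sh(s)$. Then
\[
\tilde K_g-K_g=A\big(h(C)-h(\Lambda)\big)A^*.
\]
The function $h$ need not be Lipschitz, or even continuous at $0$. However, the two outer factors together supply a factor of $C$, and the weighted difference $s\abs{h(s)-h(\lambda)}$ is at most $2L_g\abs{s-\lambda}$. No empirical eigenvector is ever matched with an eigenfunction, so repeated eigenvalues and small gaps need no attention.

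\section{Linear Dynamics of Preconditioned Neural Networks}\label{sec:nn}

We use the setting of \citet[Section 4 and Appendix A]{geifman2024}. The inputs $X=(\x_1,\ldots,\x_n)$ and the labels $\y\in\Real^n$ are now fixed. The network has $L$ hidden layers of width $m$ and a fixed bias scale $\beta$:
\begin{gather*}
\act^{(0)}=\x,\qquad \f^{(l)}=W^{(l)}\act^{(l-1)}+\beta\bb^{(l)},\qquad \act^{(l)}=\rho(\f^{(l)}),\qquad l=1,\ldots,L,\\
f(\x,\w)=W^{(L+1)}\act^{(L)}+b^{(L+1)}.
\end{gather*}
The derivative $\rho'$ is bounded and Lipschitz. The entries of the initial parameter vector $\w_0$ are independent centered Gaussians. For constants $c_\rho,\nu>0$, their variances are
\begin{itemize}
\item at most $c_\rho$ in $W^{(1)}$ and in the hidden biases,
\item $c_\rho/m$ in $W^{(2)},\ldots,W^{(L)}$,
\item $\nu/m$ in $W^{(L+1)}$, and $\nu$ for $b^{(L+1)}$.
\end{itemize}
The first layer may thus be normalized by either of its dimensions. The output layer is normalized by $m$, as in \citet{lee2019}, which keeps the initial output bounded in probability.

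Let $J(\w)=m^{-1/2}\nabla_\w f(X,\w)$ be the normalized Jacobian, with one row per input. From here on, $K$ is the NTK matrix. It is defined as the limit in probability
\begin{equation}\label{eq:ntk}
K=\lim_{m\to\infty}J(\w_0)J(\w_0)^T,
\end{equation}
and, as in the original theorem, it is assumed to be positive definite.

\subsection{Preconditioned Gradient Descent}\label{sec:pgd}

Given an $n\times n$ matrix $S\succ0$, PGD with learning rate $\eta_0/m$ is the iteration
\begin{equation}\label{eq:pgd}
\w_{t+1}=\w_t-\frac{\eta_0}{m}\nabla_\w f(X,\w_t)^TS\res_t,\qquad \res_t=f(X,\w_t)-\y.
\end{equation}
We write $\kappa(S)=\norm S\norm{S^{-1}}$.

\begin{theorem}\label{thm:pgd}
Let $S\succ0$, $0<\eta_0<2/\lambda_{\max}(KS)$ and $\epsilon,\delta_0>0$. For all sufficiently large $m$, each of the following holds with probability at least $1-\delta_0$.
\begin{enumerate}
\item For any fixed $\nu$,
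\[
\sup_{t\ge0}\norm{\res_t-(I-\eta_0KS)^t\res_0}\le\epsilon.
\]
\item If $\nu\le c\,\epsilon^2\delta_0/\kappa(S)$, where $c>0$ depends only on $X,L,\rho,c_\rho,\beta$, then
\[
\sup_{t\ge0}\norm{\res_t-(I-\eta_0KS)^t(-\y)}\le\epsilon.
\]
When $S$ commutes with $K$, the factor $\kappa(S)$ can be omitted.
\end{enumerate}
\end{theorem}

Part 2 is Theorem 4.1 of \citet{geifman2024}, who require the stronger condition $\eta_0<2/(\lambda_{\min}(KS)+\lambda_{\max}(KS))$. Their statement has $\y$ in place of $-\y$, a sign slip that is visible at $t=0$. A small $\nu$ is part of their initialization, and their proof also chooses it according to $\epsilon$. This cannot be avoided, since the error in part 2 at $t=0$ is $\norm{f(X,\w_0)}$.

The proof is in Appendix \ref{app:pgd}, and its idea is as follows. In the coordinates $\z_t=S^{1/2}\res_t$, the linear dynamics are given by a symmetric matrix $Q$ of norm $q<1$. While the weights remain near $\w_0$, a PGD step multiplies $\z_t$ by a matrix within a small distance $\alpha$ of $Q$. This propagates the bound
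\[
\norm{\z_t-Q^t\z_0}\le\big((q+\alpha)^t-q^t\big)\norm{\z_0},
\]
whose right side is small uniformly in $t$. The same bound makes the steps geometrically summable, and so keeps the weights near $\w_0$.

The change of coordinates also closes a gap. The original proof uses $\norm{I-\eta_0KS}\le1-\eta_0\lambda_{\min}(KS)$, which can fail when $K$ and $S$ do not commute. For $K=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$, $S=\diag(1,7)$ and $\vv=(3,-1)^T$ we have $\vv^TKS\vv=-1$, so $\norm{I-\eta_0KS}>1$ for every $\eta_0>0$.

\subsection{Stability of the Jacobian}\label{sec:jac}

The induction relies on the following lemma, which involves neither $S$ nor the training. We write $Y_m=O_P(s_m)$ when $Y_m/s_m$ is bounded in probability as $m\to\infty$.

\begin{lemma}\label{lem:jac}
Fix $R>0$. Let $B=\{\w:\norm{\w-\w_0}\le R/\sqrt m\}$ and $\tau=\sqrt{(\log m)/m}$. Then
\[
\sup_{\w\in B}\norm{J(\w)-J(\w_0)}=O_P(\tau).
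\]
\end{lemma}

The reason is that, inside $B$, each vector of pre-activations moves by $O_P(1)$ in Euclidean norm, whereas the initial backpropagated vectors have entries of size $O_P(\tau)$. The proof is in Appendix \ref{app:pgd}.

\section{Related Works}

The approximation of integral operators by kernel matrices was studied by \citet{koltchinskii2000}, \citet{braun2005} and \citet{rosasco2010}, and recently by \citet{bae2026}. Passing from the kernel matrix to the empirical covariance is standard, and we take it from \citet{rosasco2010}. \citet{zhai2024} study MSKs under the name of spectrally transformed kernels. When $g$ is a power series with non-negative coefficients, their empirical kernel amounts to the expression $Ah(C)A^*$, and they bound the error of the resulting predictor.

Lipschitz functions of self-adjoint operators are Lipschitz in the Hilbert--Schmidt norm \citep{kittaneh1985}. Our comparison in an eigenbasis follows a proof of this fact that \citet{devito2014} attribute to Maurer. The fact does not give Theorem \ref{thm:msk} directly, because $K_g$ is not given as $g$ of a matrix close to $K$, and $h$ need not be Lipschitz. The step we add is to use the outer factors $A$ and $A^*$ as a weight. We are not aware of an earlier statement of \eqref{eq:main}.

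The ingredients of our PGD proof are known, and our contribution there is their short assembly. Keeping the weights near initialization through the decay of the residual is the method of \citet{du2019} and \citet{lee2019}; see also \citet{chizat2019}. \citet{oymak2019} average the Jacobian along a step, and allow a small deviation of the Jacobian in place of a Lipschitz bound. \citet{liu2020} identified the small entries of the backpropagated vectors as the cause of near-linearity, through bounds on the Hessian. Lemma \ref{lem:jac} uses their mechanism without second derivatives. The observation that PGD is gradient descent on $\frac12\norm{S^{1/2}\res}^2$ is due to \citet[Section 4.2]{geifman2024}, who use it to study the final predictor. Among later works on preconditioning and spectral bias, \citet{shi2025} analyze empirical NTK preconditioners for two-layer networks, and \citet{jiang2026} derive mode-wise flows for Gauss--Newton and Levenberg--Marquardt updates.

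\section{Conclusion}

We gave direct proofs of the two theorems behind the spectrum modification method of \citet{geifman2024}. The error of the MSK approximation is at most $2L_g$ times the error of the empirical covariance, so its consistency is a law of large numbers. The linear dynamics of PGD follow from one induction in the norm defined by the preconditioner. As in the original work, the two limits are separate: the first lets the sample grow, and the second lets the width grow on a fixed sample.

\begin{thebibliography}{99}

\bibitem[Bae and Polonik(2026)]{bae2026}
E.~Bae and W.~Polonik. First-order asymptotic expansions for spectral convergence of compact self-adjoint operators on general spectral subsets, with application to kernel Gram matrices. arXiv:2602.00999, 2026.

\bibitem[Braun(2005)]{braun2005}
M.~L. Braun. \emph{Spectral Properties of the Kernel Matrix and their Relation to Kernel Methods in Machine Learning}. PhD thesis, University of Bonn, 2005.

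\bibitem[Chizat et~al.(2019)]{chizat2019}
L.~Chizat, E.~Oyallon, and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.

\bibitem[De~Vito et~al.(2014)]{devito2014}
E.~De~Vito, L.~Rosasco, and A.~Toigo. Learning sets with separating kernels. \emph{Applied and Computational Harmonic Analysis}, 2014. arXiv:1204.3573.

\bibitem[Du et~al.(2019)]{du2019}
S.~S. Du, X.~Zhai, B.~P\'oczos, and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.

\bibitem[Geifman et~al.(2024)]{geifman2024}
A.~Geifman, D.~Barzilai, R.~Basri, and M.~Galun. Controlling the inductive bias of wide neural networks by modifying the kernel's spectrum. \emph{Transactions on Machine Learning Research}, 2024. arXiv:2307.14531.

\bibitem[Jacot et~al.(2018)]{jacot2018}
A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.

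\bibitem[Jiang et~al.(2026)]{jiang2026}
S.~Jiang, A.~Voronin, E.~C. Cyr, and B.~Southworth. On the convergence behavior of preconditioned gradient descent toward the rich learning regime. arXiv:2601.03162, 2026.

\bibitem[Kittaneh(1985)]{kittaneh1985}
F.~Kittaneh. On Lipschitz functions of normal operators. \emph{Proceedings of the American Mathematical Society}, 94:416--418, 1985.

\bibitem[Koltchinskii and Gin\'e(2000)]{koltchinskii2000}
V.~Koltchinskii and E.~Gin\'e. Random matrix approximation of spectra of integral operators. \emph{Bernoulli}, 6(1):113--167, 2000.

\bibitem[Lee et~al.(2019)]{lee2019}
J.~Lee, L.~Xiao, S.~S. Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein, and J.~Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. \emph{NeurIPS}, 2019. arXiv:1902.06720.

\bibitem[Liu et~al.(2020)]{liu2020}
C.~Liu, L.~Zhu, and M.~Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. \emph{NeurIPS}, 2020. arXiv:2010.01092.

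\bibitem[Mourier(1953)]{mourier1953}
E.~Mourier. \'El\'ements al\'eatoires dans un espace de Banach. \emph{Annales de l'Institut Henri Poincar\'e}, 13:161--244, 1953.

\bibitem[Oymak and Soltanolkotabi(2019)]{oymak2019}
S.~Oymak and M.~Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? \emph{ICML}, 2019. arXiv:1812.10004.

\bibitem[Rosasco et~al.(2010)]{rosasco2010}
L.~Rosasco, M.~Belkin, and E.~De~Vito. On learning with integral operators. \emph{Journal of Machine Learning Research}, 11:905--934, 2010.

\bibitem[Shi et~al.(2025)]{shi2025}
K.~Shi, H.~Chen, L.~Zhang, and S.~Gu. Inductive gradient adjustment for spectral bias in implicit neural representations. \emph{ICML}, 2025. arXiv:2410.13271.

\bibitem[Vershynin(2012)]{vershynin2012}
R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.

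\bibitem[Zhai et~al.(2024)]{zhai2024}
R.~Zhai, R.~Pukdee, R.~Jin, M.-F. Balcan, and P.~Ravikumar. Spectrally transformed kernel regression. \emph{ICLR}, 2024. arXiv:2402.00645.

\end{thebibliography}

\appendix

\section{Consistency of the MSK Approximation}\label{app:msk}

\begin{proof}[Proof of Theorem \ref{thm:msk}]
Put $h(s)=g(s)/s$ for $s>0$ and $h(0)=0$. Since $g(0)=0$, we have $g(s)=sh(s)$ and $\abs{h(s)}\le L_g$ for all $s\ge0$. Hence, for $s,\lambda\ge0$,
\begin{equation}\label{eq:scalar}
\abs{s(h(s)-h(\lambda))}=\abs{g(s)-g(\lambda)-h(\lambda)(s-\lambda)}\le2L_g\abs{s-\lambda}.
\end{equation}

Let $A:\ell^2\to\Real^n$ have rows $\psi(\x_i)/\sqrt n$, so that $K=AA^*$, $C=A^*A$ and $K_g=Ah(\Lambda)A^*$. The identity $KA=AC$ gives $h(K)A=Ah(C)$, because $h$ agrees with a polynomial on the finitely many eigenvalues of $K$ and $C$. Thus $\tilde K_g=h(K)AA^*=Ah(C)A^*$. The operator $H=h(C)-h(\Lambda)$ is bounded and self-adjoint, so cyclicity of the trace and the Cauchy--Schwarz inequality give
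\[
\norm{\tilde K_g-K_g}_F^2=\norm{AHA^*}_F^2=\tr(HCHC)\le\norm{HC}_F^2.
\]
As $C$ is positive semidefinite and of finite rank, $\ell^2$ has an orthonormal basis of its eigenvectors. If $C\uu=s\uu$, then coordinate by coordinate
\[
(HC\uu)_j=s\big(h(s)-h(\lambda_j)\big)u_j,\qquad \big((C-\Lambda)\uu\big)_j=(s-\lambda_j)u_j.
\]
By \eqref{eq:scalar}, $\norm{HC\uu}\le2L_g\norm{(C-\Lambda)\uu}$. Squaring and summing over the basis proves \eqref{eq:main}.

For an i.i.d.\ sample, \eqref{eq:cov} expresses $C$ as an average of i.i.d.\ Hilbert--Schmidt operators with mean $\Lambda$. Their norms are $\kr(\x_i,\x_i)$, with expectation $\sum_j\lambda_j<\infty$. So $\norm{C-\Lambda}_F\to0$ almost surely by (F1), and $\E\norm{C-\Lambda}_F^2\le\E[\kr(\x,\x)^2]/n$ by independence. The remaining claims now follow from \eqref{eq:main}.
\end{proof}

\section{Linear Dynamics of PGD}\label{app:pgd}

A subscript $0$ marks a value at initialization. We first record the size of the initial activations. For a fixed input $\x$, independence of the layers gives
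\[
\E\norm{\f_0^{(1)}}^2\le c_\rho m(\norm\x^2+\beta^2),\qquad
\E\norm{\f_0^{(l)}}^2\le c_\rho\E\norm{\act_0^{(l-1)}}^2+c_\rho\beta^2m\quad(2\le l\le L),
\]
and $\E f(\x,\w_0)^2=\nu(1+\E\norm{\act_0^{(L)}}^2/m)$. Since $\rho$ grows at most linearly, there is a constant $c_1$, depending only on $X,L,\rho,c_\rho,\beta$, such that on the training inputs
\begin{equation}\label{eq:init}
\E\norm{\act_0^{(l)}}^2\le c_1m\quad(0\le l\le L),\qquad \E\norm{f(X,\w_0)}^2\le c_1\nu.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:jac}]
Since $n$ is fixed, it suffices to treat one input. Let $\Delta$ denote the value at $\w$ minus the value at $\w_0$. All bounds below are uniform over $\w\in B$. We have $\norm{\Delta W^{(l)}},\norm{\Delta\bb^{(l)}}\le R/\sqrt m$, so (F2) gives $\norm{W^{(l)}}=O_P(1)$ for $2\le l\le L+1$.

\emph{Forward pass.} We have $\Delta\act^{(0)}=0$ and
\[
\Delta\f^{(l)}=(\Delta W^{(l)})\act_0^{(l-1)}+W^{(l)}\Delta\act^{(l-1)}+\beta\Delta\bb^{(l)},\qquad
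\norm{\Delta\act^{(l)}}\le\norm{\rho'}_\infty\norm{\Delta\f^{(l)}}.
\]
By \eqref{eq:init}, layer after layer, $\norm{\Delta\f^{(l)}}$ and $\norm{\Delta\act^{(l)}}$ are $O_P(1)$. As $\rho'$ is bounded and Lipschitz, the matrices $D^{(l)}=\diag(\rho'(\f^{(l)}))$ have bounded operator norm and satisfy $\norm{\Delta D^{(l)}}_F=O_P(1)$.

\emph{Backward pass.} For $1\le l\le L$, the derivative of $f$ with respect to $\f^{(l)}$ is the row vector
\[
\pp^{(l)}=(W^{(L+1)}D^{(L)})\cdots(W^{(l+1)}D^{(l)}).
\]
Call the individual matrices in this product $M_1,\ldots,M_k$. Each has norm $O_P(1)$, and
\[
\Delta\pp^{(l)}=\sum_{j=1}^k(M_1\cdots M_{j-1})_0\,(\Delta M_j)\,M_{j+1}\cdots M_k.
\]
If $M_j$ is a weight matrix, the $j$th term is $O_P(m^{-1/2})$. If $M_j$ is one of the diagonal matrices, the row vector to its left is $\uu=W_0^{(L+1)}G$, where $G$ depends only on the initial hidden layers and $\norm G=O_P(1)$. Given $G$, each of the $m$ entries of $\uu$ is a centered Gaussian of variance at most $\nu\norm G^2/m$. By a union bound, $\norm\uu_\infty\le2\sqrt\nu\norm G\tau$ with probability at least $1-2/m$. Since $\Delta M_j$ is diagonal,
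\[
\norm{\uu\,\Delta M_j}\le\norm\uu_\infty\norm{\Delta M_j}_F=O_P(\tau).
\]
Hence $\norm{\Delta\pp^{(l)}}=O_P(\tau)$.

\emph{The gradient.} Put $\pp^{(L+1)}=1$. The gradient of $f$ with respect to $W^{(l)}$ is the outer product $(\act^{(l-1)}\pp^{(l)})^T$. Its change has Frobenius norm at most
\[
\norm{\act_0^{(l-1)}}\norm{\Delta\pp^{(l)}}+\norm{\Delta\act^{(l-1)}}\norm{\pp^{(l)}}=O_P(\sqrt m\,\tau).
\]
The bias gradients are $\beta\pp^{(l)}$ and $1$, and they change by $O_P(\tau)$. Dividing by $\sqrt m$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pgd}]
Set $\z_t=S^{1/2}\res_t$ and
\[
Q=I-\eta_0S^{1/2}KS^{1/2},\qquad Q(\w,\w')=I-\eta_0S^{1/2}J(\w)J(\w')^TS^{1/2}.
\]
The matrix $S^{1/2}KS^{1/2}$ is positive definite and similar to $KS$, so $q:=\norm Q<1$. The update \eqref{eq:pgd} reads $\w_{t+1}-\w_t=-\eta_0m^{-1/2}J(\w_t)^TS^{1/2}\z_t$. Taking its norm, and integrating the Jacobian along it, we get the exact identities
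\begin{gather}
m\norm{\w_{t+1}-\w_t}^2=\eta_0\,\z_t^T\big(I-Q(\w_t,\w_t)\big)\z_t,\label{eq:step}\\
\z_{t+1}=Q_t\z_t,\qquad Q_t=\int_0^1Q\big(\w_t+s(\w_{t+1}-\w_t),\w_t\big)\,ds.\label{eq:rec}
\end{gather}

We choose constants that do not depend on $m$. By \eqref{eq:init}, there is $Z>0$ with $\Pr(\norm{\z_0}>Z)\le\delta_0/2$. Take $\alpha>0$ so small that
\[
\theta:=q+\alpha<1\qquad\text{and}\qquad\norm{S^{-1/2}}\frac{\alpha Z}{1-\theta}\le\epsilon.
\]
Let $B$ be the ball of Lemma \ref{lem:jac} with $R=\sqrt{2\eta_0}\,Z/(1-\theta)$. By that lemma and \eqref{eq:ntk}, $J(\w)J(\w')^T\to K$ in probability, uniformly over $\w,\w'\in B$. So for large $m$, with probability at least $1-\delta_0$,
\[
\norm{\z_0}\le Z\qquad\text{and}\qquad\norm{Q(\w,\w')-Q}\le\alpha\quad\text{for all }\w,\w'\in B.
\]
On this event we show by induction that
\begin{equation}\label{eq:ind}
\w_t\in B\qquad\text{and}\qquad\norm{\z_t-Q^t\z_0}\le(\theta^t-q^t)Z.
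\end{equation}
This is clear for $t=0$. Suppose it holds up to time $t$. Then $\norm{\z_j}\le\theta^jZ$ and $\norm{Q(\w_j,\w_j)}\le1$ for $j\le t$, so \eqref{eq:step} gives
\[
\sqrt m\,\norm{\w_{t+1}-\w_0}\le\sqrt{2\eta_0}\sum_{j=0}^t\theta^jZ\le R.
\]
Thus $\w_{t+1}\in B$. As $B$ is convex, $\norm{Q_t-Q}\le\alpha$, and \eqref{eq:rec} gives
\[
\norm{\z_{t+1}-Q^{t+1}\z_0}\le\alpha\norm{\z_t}+q\norm{\z_t-Q^t\z_0}\le(\theta^{t+1}-q^{t+1})Z.
\]
This proves \eqref{eq:ind}. Part 1 follows on multiplying by $S^{-1/2}$, because
\[
S^{-1/2}Q^tS^{1/2}=(I-\eta_0KS)^t\qquad\text{and}\qquad
\theta^t-q^t=\alpha\sum_{j=0}^{t-1}\theta^jq^{t-1-j}\le\frac{\alpha}{1-\theta}.
\]

For part 2, replacing $\res_0$ by $-\y$ changes the linear dynamics by $S^{-1/2}Q^tS^{1/2}f(X,\w_0)$. For every $t$, this vector has norm at most $\sqrt{\kappa(S)}\,\norm{f(X,\w_0)}$. Take $c=1/(8c_1)$. By \eqref{eq:init} and Markov's inequality, this bound exceeds $\epsilon/2$ with probability at most $\delta_0/2$. Part 1, applied with $\epsilon/2$ and $\delta_0/2$, then gives the claim. If $S$ commutes with $K$, the vector equals $Q^tf(X,\w_0)$, and the same argument applies without $\kappa(S)$.
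\end{proof}

\end{document}
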